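# Simulating an anonymized dataset from a few observations of one individual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each member of a population independently produces one record through a known finite randomization mechanism, and the records are published without names. An adversary interested in the owner of one record can use all the other records to rule out candidates. We show that this advantage is bounded by that of a few repeated observations. From $n$ independent observations of the owner alone, one can simulate the adversary's entire view. For every owner, each view receives at least $1-C\sqrt{(\ln n)/n}$ times its true probability, where $C$ is an absolute constant. Hence, for every prior and every nonnegative gain function, an absolute number of observations yields 99% of the gain obtainable from the whole dataset. A single observation does not suffice: the dataset may identify every individual almost surely while, under a suitable prior, one record identifies its owner with vanishing probability. The error term cannot be reduced below order $1/n$. In squared Hellinger distance, we determine the worst-case simulation error up to a factor of order $\ln n$. The simulators are not claimed to be efficient.

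**Keywords:** quantitative information flow, de-anonymization, repeated observations, comparison of experiments.

## 1 Introduction

A randomization mechanism can be modeled as a channel from individuals to observable records. Boreale and Paolini [5] analyze its security after one observation and after $n$ independent observations, against adversaries with arbitrary prior knowledge. They propose to apply the second model to the de-anonymization of datasets [14], with the aim of reaching a robust definition of dataset security.

There is an obstacle to this programme. The repeated-observation model looks at one individual in isolation, whereas a dataset contains everybody. An adversary who attributes one record to Alice can exclude Alice as the owner of any other record, and such deductions can propagate through the whole population. The resulting posterior is a ratio of permanents, and it depends on all rows of the channel at once. It is not evident that an analysis of one individual in isolation can control it.

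We prove that it can. Throughout, the mechanism is finite and known to the adversary, and different individuals produce their records independently. The *joint view* of a record consists of that record and the multiset of all the others. Our results are the following.

- **One observation is not enough** (Theorem 1). The joint view can identify each individual with probability close to 1 while, for some prior, a single record has success probability close to 0.
- **A bounded number is enough** (Theorem 2, the main result). The joint view can be simulated from $n$ observations of the owner, up to a multiplicative loss $1-C\sqrt{(\ln n)/n}$. This holds for each individual and each view. There is no dependence on the population size, the number of outputs or the rows.
- **Guarantees transfer** (Corollaries 1 and 2). Up to this loss, any bound on the gain from $n$ observations also bounds the gain from the joint view. This covers all priors and nonnegative gain functions, and remains meaningful for arbitrarily small risks.
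- **Limits** (Theorem 3). The loss can be of order $1/n$. In squared Hellinger distance the worst-case error lies between $1/(32n)$ and $C(\ln n)/n$.

The simulator cannot work by learning the owner's row, since no bounded number of observations suffices for that. The proof rests on a dichotomy. Suppose that two individuals with very different rows are confused after $n$ observations. Then, typically, many other individuals overlap with both, and exchanging records among them hides which of the two is missing from the rest of the dataset.

**Related work.** De-anonymization of a single target is modeled by repeated observations in [4]. The closest work to ours is by Carey et al. [6], who compare re-identifying one random user with matching all users at once. They bound the second accuracy in terms of the expected number of distinct records, and give an example where the two accuracies are $3/4$ and $7/8$.

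In statistics, the same comparison is that between separable and permutation-invariant decision rules. It goes back to Hannan and Robbins [11], and was developed by Greenshtein and Ritov [9], Han and Niles-Weed [10], and Liang and Han [13]. These works allow the separable rule one observation and bound a risk summed or averaged over individuals. Their bounds depend on the family of rows, for instance through its $\chi^2$-capacity and diameters. We allow more observations, and obtain a multiplicative bound that holds for each individual and is independent of the family.

Our notion of simulation is a multiplicative variant of the comparisons of Blackwell [3] and Le Cam [12]. Gain functions are from [1]. Hiding one report among those of a crowd is the idea behind privacy amplification by shuffling [2,8], where overlap between rows is guaranteed by a local privacy assumption. Here the overlap has to be derived.

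**Structure of the paper.** Section 2 fixes the model. Section 3 treats a single observation. Section 4 states the results on repeated observations, and Section 5 proves the upper bounds. Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Basic terminology

A *mechanism* $\mathcal R$ consists of a finite set $\mathcal X$ of at least two individuals, a finite set $\mathcal Y$ of records, and a distribution $p_x$ on $\mathcal Y$ for each $x\in\mathcal X$. These distributions are the *rows*, and they need not be distinct. The mechanism $\mathcal R^n$ returns $n$ independent samples from $p_x$.

A *measure* is a nonnegative function on a finite set, and $|\mu|$ denotes its total mass. Inequalities between measures are pointwise. We write $t_+=\max(t,0)$. The squared Hellinger distance is
$$h(p,q)=1-\sum_y\sqrt{p(y)q(y)}=\tfrac12\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2 .$$
It is convex, does not increase under post-processing, and is at most $\sum_y(p(y)-q(y))_+$.

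We use two standard tools. The first is the Chernoff bound: if $S$ is a sum of independent variables in $[0,c]$ with mean $m>0$, then for $t\ge0$
$$\Pr(S\le m-t)\le \exp\big(-t^2/(2cm)\big).\tag{1}$$
The second is the minimax theorem [15]: max and min can be exchanged for a continuous concave-convex function on a product of compact convex sets.

### 2.2 Anonymized datasets

Each individual $u$ draws a record $\omega_u\sim p_u$, independently of the others. Let $f_x$ be the distribution of the multiset $\{\omega_u:u\ne x\}$.

**Definition 1 (joint view).** The *joint view* of the record of $x$ is the pair $(\omega_x,\{\omega_u:u\neq x\})$. Its distribution is $j_x=p_x\otimes f_x$. We let $\mathcal R^{J}$ be the mechanism with rows $j_x$.

This is what an adversary sees when it singles out one record of the published dataset and asks who owns it.

**Definition 2 (simulation).** An *$n$-simulator* is a randomized map from $\mathcal Y^n$ to joint views. It may depend on $\mathcal R$, but it is not told the owner. Let $s_x$ be its output distribution on $n$ independent samples from $p_x$. The *defect* $\delta_n(\mathcal R)$ is the least $\delta\in[0,1]$ for which some $n$-simulator satisfies
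$$s_x\ \ge\ (1-\delta)\,j_x\qquad\text{for every }x\in\mathcal X .$$

This condition implies that $s_x$ and $j_x$ are within total variation distance $\delta$. It also prevents the simulator from neglecting rare views.

### 2.3 Gain and leakage

Given a prior $\pi$ on $\mathcal X$ and a gain function $G(a,x)\ge0$ over finitely many actions $a$, the optimal expected gain is
$$V_G(\pi,\mathcal R)=\sum_y\max_a\sum_x\pi(x)p_x(y)G(a,x).$$
Special cases are the probability of guessing the owner $X$, and that of guessing the truth value $\hat Q$ of a predicate $Q\subseteq\mathcal X$. The min-entropy leakage $\mathcal L$ is the base-2 logarithm of the ratio between the success probabilities after and before the observation.

Running an optimal strategy for $\mathcal R^J$ on a simulated view gives
$$(1-\delta_n(\mathcal R))\,V_G(\pi,\mathcal R^J)\ \le\ V_G(\pi,\mathcal R^n).\tag{2}$$

## 3 A single observation

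For $x\ne x'$, the distributions $f_x$ and $f_{x'}$ arise from $p_{x'}$ and $p_x$, respectively, by adding the records of everybody else. It follows that passing from $\mathcal R$ to $\mathcal R^J$ at most doubles the largest log-likelihood ratio between rows, and at most doubles the norm-1 distances. These quantities determine the single-observation security levels of [5].

Such bounds are uninformative once some rows are almost disjoint. In that regime, the rest of the dataset can change the risk completely.

**Theorem 1.** *For all integers $b\ge3$ and $D\ge1$ there are a mechanism and a prior such that:*

1. *a single observation identifies the owner with probability at most $1/(D+1)$;*
2. *one attack on the joint view identifies each individual with probability at least $1-1/(b-1)$.*

*Consequently $\sup_{\mathcal R}\delta_1(\mathcal R)=1$.*

*Proof.* The individuals are the nodes of the complete $b$-ary tree of depth $D$, and the records are its leaves. Let $p_x$ be uniform on the leaves of the subtree of $x$. The prior picks a uniform level and then a uniform node of that level. Then $\pi(x)p_x(y)=b^{-D}/(D+1)$ for each of the $D+1$ nodes on the path from the root to $y$. This gives the first claim.

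Let $x$ be the owner. Call a node $v$ *deficient* if the other records include fewer leaves of the subtree of $v$, counted with multiplicity, than there are nodes in that subtree. The root is deficient, and the subtree of every deficient node contains $x$. The attack returns the deepest deficient node. It succeeds unless a proper ancestor of $x$ has its record in the subtree of $x$. This has probability at most $\sum_{i\ge1}b^{-i}=1/(b-1)$.

The last claim follows from (2) as $D\to\infty$. ∎

*Example 1.* Take $D$ odd, and let $Q$ be the set of nodes at even depth. Under the above prior, one record leaks exactly zero bits about $\hat Q$. For large $b$, the joint view leaks almost the full bit.

## 4 Repeated observations

### 4.1 The simulation theorem

**Theorem 2.** *There is an absolute constant $C$ such that, for every mechanism $\mathcal R$ and every $n\ge2$,*
$$\delta_n(\mathcal R)\ \le\ \gamma_n:=C\sqrt{\frac{\ln n}{n}} .$$

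The proof is in Section 5. In the two corollaries, $n$ is large enough that $\gamma_n<1$. The first follows from (2).

**Corollary 1.** *For every mechanism, prior and nonnegative gain function,*
$$V_G(\pi,\mathcal R)\ \le\ V_G(\pi,\mathcal R^J)\ \le\ \frac{V_G(\pi,\mathcal R^n)}{1-\gamma_n}.$$
*In particular, the min-entropy leakage of the joint view, about the owner or about any predicate, exceeds that of $n$ observations by at most $\log_2\frac1{1-\gamma_n}$.*

A *joint attack* receives all the records in uniformly random order and attaches a label to each. A label may be a name, a list of suspects, or a claim about a sensitive attribute.

**Corollary 2.** *For every joint attack there is a randomized rule $\phi$ on $\mathcal Y^n$ such that, for every individual $x$ and every label $a$,*
$$\Pr\big(\phi(Y_1,\dots,Y_n)=a\big)\ \ge\ (1-\gamma_n)\Pr(\text{the attack gives label }a\text{ to the record of }x),$$
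*where $Y_1,\dots,Y_n$ are independent samples from $p_x$.*

*Proof.* Simulate a joint view, order its records at random, and run the attack. Return the label of the distinguished record. ∎

*Remark 1.* The simulator needs only the multiset of rows. So suppose that users hold arbitrarily correlated secret values and randomize them independently through a common channel. Then one user's report, together with any symmetric function of the other reports, can be simulated in the sense of Definition 2 from the histogram of secret values and $n$ reports of that user.

### 4.2 How many observations are needed

**Theorem 3.** *For every mechanism and every $n\ge2$, some $n$-simulator satisfies $h(s_x,j_x)\le C(\ln n)/n$ for all $x$, where $C$ is an absolute constant. Conversely, for every $n$ there is a mechanism with $\delta_n(\mathcal R)\ge1/(4n+1)$ on which every $n$-simulator has $\max_xh(s_x,j_x)\ge1/(32n)$.*

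*Proof of the lower bounds.* Take two individuals and $\mathcal Y=\{0,1\}$, with $p_1(1)=0$ and $p_2(1)=a=1/(2n)$. The view $w=(0,\{1\})$ has $j_1(w)=a$ and $j_2(w)=0$. Let $b$ be the probability that the simulator outputs $w$ on the all-zero input. Then $s_1(w)=b$ and $s_2(w)\ge(1-a)^nb\ge b/2$.

Defect $\delta$ requires $b\ge(1-\delta)a$ and $b/2\le\delta$, whence $\delta\ge1/(4n+1)$. If $b\ge a/4$ then $h(s_2,j_2)\ge a/16$. Otherwise $h(s_1,j_1)\ge a/8$. ∎

The upper bound is proved in Section 5.5.

## 5 Construction of the simulator

One observation serves as the distinguished record. It remains to simulate $f_x$ from the other $k=n-1$. By enlarging $C$ we may assume $k\ge200$. Put
$$h_0=\frac{40\ln k}{k},\qquad \delta=\sqrt{\frac{\ln k}{k}} .$$
Call a pair $(x,x')$ *near* if $h(p_x,p_{x'})\le h_0$, and *far* otherwise. All implied constants below are absolute.

The simulator guesses an owner $x'$ and generates the records of everybody except $x'$. Sections 5.1–5.3 show that a wrong guess usually does little harm, even when it is far from the truth. Section 5.4 repairs the remaining error to obtain a pointwise bound.

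### 5.1 Two lemmas

Fix $A\subseteq\mathcal X$ and let $\omega_A$ be the multiset of records of $A$. For a function $a$ on $\mathcal Y$, define a function on multisets by
$$\langle a\rangle(w)=\sum_ya(y)\Pr(\omega_A+\{y\}=w).$$
The first lemma says that the crowd $A$ can turn one kind of extra record into another, provided enough of its members could have produced both.

**Lemma 1 (exchange).** *Let $a,b$ be measures on $\mathcal Y$ of mass at most 1. Let $0<\eta\le1$, $M\ge1/\eta$ and $\Gamma\subseteq\operatorname{supp}a\times\operatorname{supp}b$. Suppose that each $(y,y')\in\Gamma$ has a nonempty set $U=U(y,y')\subseteq A$ with*
$$p_u(y)\ge\frac{M\,a(y)}{|U|}\quad\text{and}\quad p_u(y')\ge\frac{M\,b(y')}{|U|}\qquad\text{for all }u\in U.$$
*Put $\varphi(y)=\big(b\{y':(y,y')\in\Gamma\}-\eta\big)_+$. Then*
$$\langle\varphi a\rangle\le(1+\eta)\langle b\rangle+e$$
*for a measure $e$ with $|e|\le2\exp(-\eta^2M/4)$.*

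*Proof.* Consider the measure
$$\mu(w)=\sum_{(y,y')\in\Gamma}\frac{a(y)b(y')}{|U(y,y')|}\sum_{u\in U(y,y')}\Pr\big(\omega_{A\setminus\{u\}}+\{y,y'\}=w\big).$$
Regarding $y'$ as the record of $u$ gives $\mu(w)=\sum_ya(y)\,\mathbb E\big[S_y\mathbf 1\{\omega_A+\{y\}=w\}\big]$, where
$$S_y=\sum_{u\in A}\mathbf 1\{(y,\omega_u)\in\Gamma,\ u\in U(y,\omega_u)\}\,\frac{b(\omega_u)}{|U(y,\omega_u)|\,p_u(\omega_u)} .$$
The summands are independent and lie in $[0,1/M]$, and $\mathbb ES_y=b\{y':(y,y')\in\Gamma\}\le1$. By (1),
$$\mathbb E(\varphi(y)-S_y)_+\le\exp(-\eta^2M/2).$$
So $\langle\varphi a\rangle$ is at most $\mu$ plus a measure of at most this mass.

Regarding $y$ as the record of $u$ instead gives $\mu(w)=\sum_{y'}b(y')\,\mathbb E\big[S'_{y'}\mathbf 1\{\omega_A+\{y'\}=w\}\big]$. Again $S'_{y'}$ is a sum of independent terms in $[0,1/M]$, with mean at most 1. Since $\eta M\ge1$, we have $t_+\le\exp(\eta Mt)$, and so
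$$\mathbb E(S'_{y'}-1-\eta)_+\le\exp\big(M(e^\eta-1-\eta-\eta^2)\big)\le\exp(-\eta^2M/4).$$
So $\mu$ is at most $(1+\eta)\langle b\rangle$ plus a measure of at most this mass. ∎

The second lemma is a standard relative deviation bound.

**Lemma 2.** *Let $\hat p$ be the empirical distribution of $m$ independent samples from $p$, and fix a chain of subsets of $\mathcal Y$. For $s>0$, the probability that $p(D)>2\hat p(D)+s$ for some $D$ in the chain is at most $m\exp(-ms/8)$.*

*Proof.* For $0\le i<m$, let $D_i$ be the smallest set of the chain with $p(D_i)>2i/m+s$, if there is one. A violating set that holds exactly $i$ samples contains $D_i$, so $D_i$ holds at most $i$ samples. The expected number of samples in $D_i$ exceeds $2i+ms$. By (1), this event has probability at most $\exp(-ms/8)$. Sum over $i$. ∎

### 5.2 Guessing the owner

Fix a prior $\pi$ of full support; it will be removed in Section 5.5. For $\mathbf y\in\mathcal Y^k$ of positive probability, let $\pi_{\mathbf y}$ be the posterior. We flatten it by setting
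$$r_{\mathbf y}(x)=\min\big(k\,\pi_{\mathbf y}(x),\ \theta_{\mathbf y}\big),$$
where $\theta_{\mathbf y}$ is chosen so that $r_{\mathbf y}$ sums to 1. Say that $x$ is *top* for $\mathbf y$ if $r_{\mathbf y}(x)=\theta_{\mathbf y}$. The individuals who are not top have total posterior mass at most $1/k$.

Draw $X\sim\pi$, and let $\mathbf Y=(Y_1,\dots,Y_k)$ be independent samples from $p_X$. Given these, draw a guess $X'$ in one of two ways:

- under $\mathbb P$, from $r_{\mathbf Y}$;
- under $\mathbb P_0$, from $\pi_{\mathbf Y}$.

Then $\mathbb P\le k\,\mathbb P_0$. Both laws are invariant under permutations of the $Y_i$. The law $\mathbb P_0$ is also invariant under exchanging $X$ and $X'$.

Define
$$T(x,x')=\mathbb P(X'=x',\ X\text{ is top}\mid X=x),$$
$$\tau_x=\tfrac12\,\mathbb E\big[\pi_{\mathbf Y}(x)+r_{\mathbf Y}(x)\mid X=x\big]\in(0,1],\qquad M_x=k^3\tau_x^{-1/8}.$$
A top individual maximizes $r_{\mathbf Y}$. Hence
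$$T(x,x')\le T(x,x)\le2\tau_x,\qquad \sum_{x,x'}\pi(x)T(x,x')\ge1-\frac1k .\tag{3}$$

Let $q_{xx'}$ be the law of $Y_1$ under $\mathbb P$, given that $X=x$, $X'=x'$ and $X$ is top. If $T(x,x')=0$, put $q_{xx'}=p_x$. This distribution will be an intermediate stop between $p_{x'}$ and $p_x$. Where both rows are positive, put
$$\kappa_{xx'}(y)=\frac{\max\big(q_{xx'}(y),\,p_x(y),\,p_{x'}(y)\big)}{\min\big(p_x(y),\,p_{x'}(y)\big)}\ \ge1 .$$
Almost surely $\kappa_{XX'}(Y_i)$ is defined for every $i$. We omit the subscripts of $q$ and $\kappa$ when the pair is clear.

### 5.3 Confusion implies a crowd

**Definition 3.** For $t\ge1$, a pair of records $(y,y')$ is *$t$-crowded for $x$* if, for some $s\ge t$, at least $s^2+2$ individuals $u$ satisfy
$$p_u(y)\ge p_x(y)/s\quad\text{and}\quad p_u(y')\ge p_x(y')/s.$$

The property becomes stronger as $t$ grows. The next lemma is the core of the argument. It assigns weights to ranks, as in universal codes for the integers [7].

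**Lemma 3.** *Let $t^*=\kappa(Y_1)M_X$. With $\mathbb P$-probability at least $1-35/k$, either $(X,X')$ is near, or $(Y_1,Y_2)$ is $t^*$-crowded for both $X$ and $X'$.*

*Proof.* Put $K=\max(\kappa(Y_1),\kappa(Y_2))$.

*Step 1: ranks.* Give each individual $u$ the score $\min_{i=1,2}p_u(Y_i)/p_{X'}(Y_i)$. Let $\rho(x)$ be the number of individuals whose score is at least that of $x$. The function $\rho(\cdot)$ depends only on $(X',Y_1,Y_2)$, and $\sum_x\rho(x)^{-2}\le\sum_{i\ge1}i^{-2}<2$. Write $\rho=\rho(X)$, and define $\rho'$ in the same way with $X$ and $X'$ exchanged.

The score of $X$ is at least $1/K$. So each individual $u$ counted by $\rho$ satisfies
$$p_u(Y_i)\ge p_{X'}(Y_i)/K\ge p_X(Y_i)/K^2\qquad(i=1,2).$$
The symmetric statement holds for $\rho'$. Taking $s=K^2M_X\ge t^*$ in Definition 3, it is enough to show that
$$\rho\rho'\ge4K^8M_X^4,\tag{4}$$
since then $\max(\rho,\rho')\ge2s^2\ge s^2+2$.

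*Step 2: a change of measure.* For each pair $(x,x')$ define the probability distribution
$$\tilde q_{xx'}=\Big(1-\frac1k\Big)\frac{\sqrt{p_xp_{x'}}}{1-h(p_x,p_{x'})}+\frac{q_{xx'}+p_x+p_{x'}}{3k}.$$
Pairs with disjoint rows never occur as $(X,X')$; for them, choose any distribution. Set
$$\Lambda=\frac1{2\rho^2\,\pi_{\mathbf Y}(X)}\prod_{i=3}^k\frac{\tilde q_{XX'}(Y_i)}{p_{X'}(Y_i)},\qquad 
\Lambda'=\frac1{2\rho'^2\,\pi_{\mathbf Y}(X')}\prod_{i=3}^k\frac{\tilde q_{XX'}(Y_i)}{p_{X}(Y_i)} .$$
Under $\mathbb P_0$, given $(X',Y_1,Y_2)$, the records $Y_3,\dots,Y_k$ are independent samples from $p_{X'}$, and $X$ is then drawn from $\pi_{\mathbf Y}$. Therefore
$$\mathbb E_0[\Lambda\mid X',Y_1,Y_2]\le\sum_x\frac1{2\rho(x)^2}\sum_{y_3,\dots,y_k}\ \prod_{i=3}^k\tilde q_{xX'}(y_i)\le1 .$$
Likewise $\mathbb E_0\Lambda'\le1$.

*Step 3: three likely events.* Consider the following events under $\mathbb P$.

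- (a) $\Lambda\le k^2$ and $\Lambda'\le k^2$. This fails with probability at most $2/k$, by Markov's inequality and $\mathbb P\le k\,\mathbb P_0$.
- (b) $\pi_{\mathbf Y}(X)\le2k\tau_X$. This fails with probability at most $1/k$, by Markov's inequality given $X$.
- (c) At least 16 indices $i\ge3$ have $\kappa(Y_i)\ge K$. Sort the indices by decreasing $\kappa(Y_i)$, breaking ties at random. If (c) fails, index 1 or 2 is among the first 16. By exchangeability this has probability at most $32/k$.

*Step 4: conclusion.* Assume (a)–(c), and that $(X,X')$ is far. Let
$$z_i=\frac{\tilde q_{XX'}(Y_i)}{\sqrt{p_X(Y_i)p_{X'}(Y_i)}}.$$
The two terms of $\tilde q$ give, respectively,
$$z_i\ge(1-1/k)\,e^{h_0}\qquad\text{and}\qquad z_i\ge\frac{\sqrt{\kappa(Y_i)}}{3k}.$$
Use the second bound for 16 indices supplied by (c), and the first for the other $k-18$. Since $(k-18)h_0\ge36\ln k$,
$$\prod_{i=3}^kz_i\ge\frac{K^8\,k^{20}}{3^{16}\,e}.$$
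On the other hand, $\Lambda\Lambda'\le k^4$, event (b) and $\pi_{\mathbf Y}(X')\le1$ give
$$\prod_{i=3}^k z_i\le\sqrt{8k^5\tau_X}\ \rho\rho'.$$
Thus
$$\rho\rho'\ge\frac{k^{17.5}}{\sqrt8\cdot3^{16}\,e}\,K^8\tau_X^{-1/2}\ge4k^{12}K^8\tau_X^{-1/2},$$
where the last step uses $k\ge200$. This is (4). ∎

Lemma 3 concerns the records that were used to make the guess. We need the same conclusion when the second record is fresh.

For a far pair with $T(x,x')>0$, draw $y\sim q_{xx'}$, $y'\sim p_x$ and $y''\sim p_{x'}$ independently. Call the draw *successful* if $(y,y')$ is $\kappa(y)M_x$-crowded for $x$, and $(y,y'')$ is $\kappa(y)M_x$-crowded for $x'$. Let $\beta_{xx'}(y'')$ be the probability of failure given $y''$, and let $\bar\beta_{xx'}$ be the overall probability of failure. Sums over far pairs below run over those with $T(x,x')>0$.

**Lemma 4.** $\displaystyle\sum_{(x,x')\text{ far}}\pi(x)\,T(x,x')\,\bar\beta_{xx'}=O\Big(\frac{\ln k}{k}\Big).$

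*Proof.* Let $Z$ stand for either $X$ or $X'$. Let $D_Z(t)$ be the set of records $y'$ such that $(Y_1,y')$ is not $t$-crowded for $Z$. By the definition of $q_{xx'}$, the sum in the lemma is at most the sum, over the two choices of $Z$, of
$$\mathbb E\big[\mathbf 1\{(X,X')\text{ far}\}\ p_Z(D_Z(t^*))\big].\tag{5}$$

The sets $D_Z(t)$ form a chain determined by $(Z,Y_1)$. Under $\mathbb P_0$, given $(Z,Y_1)$, the records $Y_2,\dots,Y_k$ are independent samples from $p_Z$. Let $\hat p$ be their empirical distribution, and let $s=24(\ln k)/(k-1)$. By Lemma 2,
$$p_Z(D_Z(t))\le2\hat p(D_Z(t))+s\qquad\text{for all }t,$$
except with $\mathbb P_0$-probability at most $k^{-2}$, hence with $\mathbb P$-probability at most $1/k$.

Apply this at $t=t^*$. By exchangeability and Lemma 3, (5) is at most
$$2\,\mathbb P\big((X,X')\text{ far},\ Y_2\in D_Z(t^*)\big)+s+\frac1k\le s+\frac{71}k .\qquad∎$$

### 5.4 From crowds to pointwise domination

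Fix $x$. For a real function $L$ of the records $(\omega_u)_{u\ne x}$, write
$$[L](w)=\mathbb E\big[L\cdot\mathbf 1\{\omega_{\mathcal X\setminus\{x\}}=w\}\big].$$
This operation is linear and monotone, and $[1]=f_x$. For $x'\ne x$ we use the notation of Section 5.1 with $A=\mathcal X\setminus\{x,x'\}$. Then
$$f_{x'}=\langle p_x\rangle,\qquad [\psi(\omega_{x'})]=\langle\psi p_{x'}\rangle\quad\text{for every function }\psi.$$

For each $x'$ with $T(x,x')>0$ we construct a random variable $L_{x'}$, which is constant or depends only on $\omega_{x'}$, and a measure $e_{xx'}$, such that
$$[L_{x'}]\le f_{x'}+e_{xx'},\qquad |e_{xx'}|\le4\exp(-k/4)\,\tau_x .\tag{6}$$

**The case $x'=x$.** Take $L_x=1$ and $e_{xx}=0$.

**Near pairs with $x'\neq x$.** Take $L_{x'}=2\sqrt{p_x(\omega_{x'})/p_{x'}(\omega_{x'})}-1$ and $e_{xx'}=0$. Then (6) follows from $2\sqrt{p_xp_{x'}}-p_{x'}\le p_x$. Writing $h=h(p_x,p_{x'})$, we have
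$$\mathbb EL_{x'}=1-2h\ge1-2h_0,\qquad\operatorname{Var}L_{x'}\le4\big(1-(1-h)^2\big)\le8h_0 .$$

**Far pairs.** We apply Lemma 1 twice, with $\eta=1/k$ and $M=M_x$.

Let $z\in\{x,x'\}$ and $y\in\operatorname{supp}q$. Suppose $(y,y')$ is $\kappa(y)M$-crowded for $z$, with parameter $s\ge\kappa(y)M$. After discarding $x$ and $x'$, there remains a set $U\subseteq A$ with $|U|\ge s^2$ whose members satisfy
$$p_u(y)\ge\frac{q(y)}{\kappa(y)s}\ge\frac{Mq(y)}{|U|},\qquad p_u(y')\ge\frac{p_z(y')}{s}\ge\frac{Mp_z(y')}{|U|}.$$
So crowded pairs meet the hypothesis of Lemma 1.

First take $a=q$, $b=p_x$, and the pairs $(y,y')$ that are $\kappa(y)M$-crowded for $x$. We obtain a function $\varphi\le1$ with
$$\langle\varphi q\rangle\le(1+\eta)f_{x'}+e_1.$$
Next take $a=p_{x'}$, $b=\varphi q$, and the pairs $(y'',y)$ such that $(y,y'')$ is $\kappa(y)M$-crowded for $x'$. We obtain a function $\psi$ with
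$$\langle\psi p_{x'}\rangle\le(1+\eta)\langle\varphi q\rangle+e_2.$$
By the formula for these functions in Lemma 1, $1-\beta_{xx'}-2\eta\le\psi\le1$ on $\operatorname{supp}p_{x'}$.

Combine the two inequalities, divide by $(1+\eta)^2$, and use $\psi/(1+\eta)^2\ge\psi-2\eta$. This gives the first part of (6) with
$$L_{x'}=1-\beta_{xx'}(\omega_{x'})-4/k,\qquad e_{xx'}=e_1+e_2.$$
For the second part, put $\lambda=\tau_x^{-1/8}\ge1$. Then
$$|e_{xx'}|\le4\exp(-k\lambda/4)\le4\exp(-k/4)\,\lambda^{-8}.$$
Finally, $\mathbb EL_{x'}=1-\bar\beta_{xx'}-4/k$ and $\operatorname{Var}L_{x'}\le\bar\beta_{xx'}$.

**Averaging over the guess.** Put
$$L=\sum_{x'}T(x,x')L_{x'},\qquad m_x=\mathbb EL,\qquad v_x=8h_0+\sum_{x'\text{ far from }x}T(x,x')\bar\beta_{xx'} .$$
The variables $L_{x'}$ are independent. By the estimates above and (3),
$$m_x\ge\sum_{x'}T(x,x')-\frac4k-v_x,\qquad\operatorname{Var}L\le2\tau_xv_x .\tag{7}$$
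Let $\alpha_x=m_x-v_x/\delta$. The inequality $(t-d)_+\le t^2/(4d)$, with $t=m_x-L$ and $d=v_x/\delta$, gives
$$\mathbb E(\alpha_x-L)_+\le\delta\tau_x/2.$$
Now apply $[\,\cdot\,]$ to $\alpha_x\le L+(\alpha_x-L)_+$. Using (6) and $4\exp(-k/4)\le\delta/2$, we obtain a measure $e_x$ such that
$$\alpha_xf_x\le\sum_{x'}T(x,x')f_{x'}+e_x,\qquad|e_x|\le\delta\,\tau_x .\tag{8}$$
By Lemma 4, $\sum_x\pi(x)v_x=O(\delta^2)$. Together with (3) and (7), this yields
$$\sum_x\pi(x)\alpha_x\ge1-O(\delta).\tag{9}$$

The point of (8) is that the missing mass is small compared with $\tau_x$, which is the probability that a certain rule guesses $x$ exactly. The simulator can therefore supply it.

### 5.5 Proof of the upper bounds

*Proof of Theorem 2.* For each $x$, choose a probability distribution $d_x\ge e_x/(\delta\tau_x)$ on multisets. This is possible by (8). On input $\mathbf y\in\mathcal Y^k$, proceed as follows.

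- With probability $1/(1+\delta)$, draw $x'$ from $r_{\mathbf y}$ and output a sample from $f_{x'}$.
- With probability $\delta/(1+\delta)$, draw $x'$ from $(\pi_{\mathbf y}+r_{\mathbf y})/2$ and output a sample from $d_{x'}$.

Let $\sigma_x$ be the output distribution when the owner is $x$. The second branch draws $x'=x$ with probability $\tau_x$. So, by (8),
$$\sigma_x\ge\frac{\sum_{x'}T(x,x')f_{x'}+e_x}{1+\delta}\ge\frac{\alpha_x}{1+\delta}\,f_x .$$

This map depends on $\pi$. To remove the dependence, define for any randomized map $S$ from $\mathcal Y^k$ to multisets of size $|\mathcal X|-1$
$$c_x(S)=\min_{w:\,f_x(w)>0}\frac{\sigma^S_x(w)}{f_x(w)},$$
where $\sigma_x^S$ is its output distribution for owner $x$. The function $c_x$ is continuous and concave in $S$, and the maps $S$ form a compact convex set. By (9),
$$\max_S\sum_x\pi(x)c_x(S)\ge1-O(\delta)$$
for every prior of full support, and by continuity for every prior. The minimax theorem gives a single $S$ with $c_x(S)\ge1-O(\delta)$ for all $x$.

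Output the remaining observation together with the multiset produced by $S$. Then $s_x=p_x\otimes\sigma_x^S\ge(1-O(\delta))\,j_x$. ∎

*Proof of the upper bound in Theorem 3.* Use only the first branch. For near pairs, post-processing gives $h(f_x,f_{x'})\le h_0$. For far pairs with $T(x,x')>0$, (6) gives
$$f_x-f_{x'}\le[\beta_{xx'}(\omega_{x'})+4/k]+e_{xx'},$$
so $h(f_x,f_{x'})\le\bar\beta_{xx'}+O(1/k)$. By (3) and Lemma 4,
$$\mathbb E\,h(f_X,f_{X'})=O\big((\ln k)/k\big).$$
Convexity gives the same bound for $\sum_x\pi(x)h(\sigma_x,f_x)$. Since $h(\sigma^S_x,f_x)$ is continuous and convex in $S$, the minimax theorem provides one map that meets the bound for all $x$. Adding the independent distinguished record does not change $h$. ∎

## 6 Conclusion and further work

For independent records and a known finite mechanism, what an anonymized dataset reveals about the owner of one record is controlled by a number of repeated observations that does not depend on the mechanism. This gives a general justification for studying de-anonymization in the repeated-observation model, as proposed in [5]. Theorem 1 shows that no such justification exists for a single observation under arbitrary priors.

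Several questions remain open. The worst-case defect lies between orders $1/n$ and $\sqrt{(\ln n)/n}$, and we do not know its exact order. Our constants are large, and we do not know whether two observations already keep the defect bounded away from 1. The results concern one distinguished record at a time, so the joint distribution of an attack's conclusions about several records is not covered. It would also be useful to know when the simulator can be made efficient.
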